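\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\Ex}{{\sf E}}
\newcommand{\Ent}{{\mathbb H}}
\newcommand{\mse}{{\sf mse}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\sfr}{{\sf r}}
\newcommand{\sfj}{{\sf j}}
\newcommand{\sfC}{{\sf C}}
\newcommand{\sfQ}{{\sf Q}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\CN}{{\cal N}_{\mathbb C}}

\begin{document}

\title{Joint Channel-and-Data Estimation for Quantized Large-MIMO Systems: A Sharp Logarithmic Threshold for Random QAM Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-square errors (MSEs) of Bayes-optimal joint channel-and-data (JCD) estimation from quantized outputs have been predicted by the replica method for pilot lengths proportional to the number $K$ of users. This paper treats sublinear pilot lengths rigorously and finds an all-or-nothing transition on the scale $\log K$. We assume i.i.d.\ Rayleigh fading, a fixed noise level, a symmetric quantizer, a number of antennas proportional to $K$, and pilots and data drawn independently from one square QAM constellation. For blocks of length proportional to $K$, let $R$ be the per-user rate obtained with $\beta_1K$ pilots as $K\to\infty$ and then $\beta_1\to0$. If $R>0$, both MSEs jump at $(\log K)/R$ pilots from the prior variances to their values in that limit. This holds along subsequences on which the limits exist, for almost all system ratios. For blocks of superlinear length, no subsequence is needed and the threshold is explicit. Above it the channel MSE vanishes and, for all but countably many antenna ratios, the data MSE is given by the scalar-channel formula for a known channel.
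\end{abstract}

\section*{\sc I. Introduction}
Coarse analog-to-digital converters (ADCs) make a large antenna array affordable, but they also make its channel expensive to learn. Joint channel-and-data (JCD) estimation reduces this expense by letting the payload take part in the training. Wen \emph{et al.}~\cite{Wen15,Wen16} studied the Bayes-optimal JCD estimator of a quantized multiple-input multiple-output (MIMO) uplink with $K$ users and $\beta_1K$ pilots. Their main result \cite[Proposition 1]{Wen15}, derived by the replica method as in \cite{Kab16}, expresses the mean-square errors (MSEs) of the channel and the data through two scalar Gaussian channels. How few pilots the estimator needs cannot be read from this scaling.

Later work has qualified the replica prediction. Maillard \emph{et al.}~\cite{Mai22} argued that the calculation of \cite{Kab16} omits relevant correlations. For a symmetric model, Barbier \emph{et al.}~\cite{Bar25} conjectured that it is exact in the phase where the factors can be recovered. Rigorous results cover rotationally invariant matrices in Gaussian noise \cite{Pou24}, and real generalized linear models with a known matrix \cite{Bar19}. On the algorithmic side, blind receivers for sparse channels first factorize the received block and then remove the permutation ambiguity with user labels of $\lceil\log_2K\rceil$ bits \cite{Zha18,Xue21}. The same division of labor between unlabeled and labeled samples is classical in learning theory \cite{Cas95}, and sharp logarithmic thresholds are known for matching databases \cite{Dai23}. In the regime of \cite{Wen15}, however, neither factor is recovered exactly, and the users interfere. It is not evident that labels are all that the payload fails to supply, or how many pilots would deliver them.

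In this paper, we settle these two points for i.i.d.\ Rayleigh fading, symmetric quantizers, and random pilots from the same square QAM constellation as the data. Proposition~\ref{P1} shows that $(1+\epsilon)(\log K)/R$ pilots attain the MSEs of the linear-pilot regime in the limit $\beta_1\to0$, while $(1-\epsilon)(\log K)/R$ pilots attain nothing. Here $R$ is the per-user rate in that limit, assumed positive. The result holds along subsequences and for almost all system ratios, and it does not evaluate the limits in closed form. Proposition~\ref{P2} evaluates them for blocks much longer than $K$. There it proves a scalar-channel formula of the kind proposed in \cite{Wen15}, with the linear pilot length replaced by the shortest possible length of random pilots, to first order. The replica method is not used.

\section*{\sc II. System Model}
There are $K$ users and $N$ receive antennas. In each symbol interval of a block, the users send $x\in\cX^K$ and the receiver records
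\begin{equation}\label{model}
y=\sfQ_c(Gx+w),\qquad G={\bf H}/\sqrt K .
\end{equation}
We call $(x,y)$ a \emph{column}. The following assumptions hold throughout.
\begin{itemize}
\item The matrix ${\bf H}$ is constant over the block and has i.i.d.\ $\CN(0,1)$ entries. The noise entries are i.i.d.\ $\CN(0,\sigma^2)$, with $\sigma>0$ fixed.
\item Pilot and data symbols are i.i.d.\ uniform on a fixed unit-energy square QAM constellation $\cX$ with $4^m$ points. QPSK is the case $m=1$. Channel, symbols and noise are independent.
\item The map $\sfQ_c$ applies a fixed real quantizer to every real and imaginary part. This quantizer is nondecreasing, nonconstant, finite-valued, and odd away from its thresholds. Symmetric uniform ADCs of any resolution, including one bit, qualify.
\end{itemize}
The block consists of $T_1$ pilot columns, for which the receiver sees $(x,y)$, and $T_2$ data columns, for which it sees only $y$.

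\section*{\sc III. JCD Estimation}
Write $\cD_T$ for the outputs of $T$ data columns, $X$ for their symbols, and $\cP_L$ for $L$ pilot columns. The Bayes-optimal estimates are the posterior means, with errors
\begin{align*}
\mse_H(N,T,L)&=\tfrac1{NK}\Ex\|{\bf H}-\Ex[{\bf H}|\cD_T,\cP_L]\|_F^2,\\
\mse_X(N,T,L)&=\tfrac1{KT}\Ex\|X-\Ex[X|\cD_T,\cP_L]\|_F^2 .
\end{align*}
We also need the per-user rate of one further column,
\[
\sfr(N,T,L)=\tfrac1K I(x;y,\cD_T,\cP_L).
\]
Logarithms are natural, and $\Ent$ denotes entropy. By exchangeability, the two errors are nonincreasing and $\sfr$ is nondecreasing in each argument. All three are bounded.

The linear-pilot regime of \cite{Wen15} is our benchmark, and we define it without presupposing a formula. Every sequence $K\to\infty$ has a subsequence along which
\[
f(a,b,\beta_1)=\lim_K f(\lfloor aK\rfloor,\lfloor bK\rfloor,\lfloor\beta_1K\rfloor),\qquad f\in\{\mse_H,\mse_X,\sfr\},
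\]
exists for all positive rational $a,b,\beta_1$. Fix such a subsequence and put $f^0(a,b)=\lim_{\beta_1\downarrow0}f(a,b,\beta_1)$. Call $(\alpha,\beta_2)\in(0,\infty)^2$ \emph{regular} if the three functions $f^0$ have limits as $(a,b)\to(\alpha,\beta_2)$, and denote these limits by $m_H$, $m_X$ and $R$. By monotonicity, each line of slope one contains at most countably many irregular points. Hence almost every point is regular.

\section*{\sc IV. Performance Analysis}
In the next two statements, $\mse_H$, $\mse_X$ and $\sfr$ are evaluated at $(N,T_2,T_1)$.

\begin{Proposition}\label{P1}
Let $K\to\infty$ along the subsequence of Section III, with $N/K\to\alpha$, $T_2/K\to\beta_2$ and $T_1=o(K)$, where $(\alpha,\beta_2)$ is regular.
\begin{enumerate}
\item[(a)] If $\limsup RT_1/\log K<1$, in particular if $R=0$, then $(\mse_H,\mse_X,\sfr)\to(1,1,0)$.
\item[(b)] If $\liminf RT_1/\log K>1$, then $(\mse_H,\mse_X,\sfr)\to(m_H,m_X,R)$. In this case $m_H<1$ and $m_X<1$.
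\end{enumerate}
\end{Proposition}
\begin{IEEEproof}
See Appendices A--D.
\end{IEEEproof}

Thus, for $R>0$, nothing is gained by raising the pilot length from $(1+\epsilon)(\log K)/R$ to any larger length $o(K)$. The reason is as follows. To a receiver with a suitable sublinear number of pilots, a new column looks like the output of a linear Gaussian channel followed by the ADCs (Lemma~\ref{Lgauss}). The payload alone determines that channel up to the order of the users and rotations by multiples of $90^\circ$ (Lemma~\ref{Lrigid}). What is missing amounts to $(1+o(1))K\log K$ nats. Each pilot supplies $KR$ of them, and almost no user is identified until almost all have arrived (Lemmas~\ref{Lbelow} and~\ref{Labove}).

For long blocks, everything is explicit. Let $V,Z\sim\CN(0,1)$ and $\mathsf X$, uniform on $\cX$, be independent. Define
\begin{align}
\cH(q)&=\Ent\big(\sfQ_c(\sqrt q\,V+\sqrt{1-q+\sigma^2}\,Z)\,\big|\,V\big),\notag\\
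\sfC(\alpha)&=\min_{q\in[0,1]}\sup_{\tilde q\ge0}\Big\{I(\mathsf X;\sqrt{\tilde q}\,\mathsf X+Z)-\tilde q(1-q)+\alpha[\cH(q)-\cH(1)]\Big\}.\label{Cdef}
\end{align}
The function $\cH$ is continuous, concave and strictly decreasing \cite[Appendix B.2]{Bar19}. Therefore $\sfC$ is positive and concave, and it is differentiable outside a countable set. Where it is differentiable, the minimizer $q^*$ is unique and $\sfC'(\alpha)=\cH(q^*)-\cH(1)$.

\begin{Proposition}\label{P2}
Let $K\to\infty$ with $N/K\to\alpha\in(0,\infty)$ and $T_2/K\to\infty$, however slowly.
\begin{enumerate}
\item[(a)] If $\limsup\sfC(\alpha)T_1/\log K<1$, then $(\mse_H,\mse_X,\sfr)\to(1,1,0)$.
\item[(b)] If $\liminf\sfC(\alpha)T_1/\log K>1$, then $\mse_H\to0$ and $\sfr\to\sfC(\alpha)$. If moreover $\sfC$ is differentiable at $\alpha$, then $\mse_X\to1-q^*$.
\end{enumerate}
\end{Proposition}
\begin{IEEEproof}
See Appendices A--C and E.
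\end{IEEEproof}

The stationarity conditions of (\ref{Cdef}) say that $\tilde q=-\alpha\cH'(q)$ and that $1-q$ is the minimum MSE of the scalar channel $\sqrt{\tilde q}\,\mathsf X+Z$. They are the equations obtained in \cite{Wen15,Nak08} for a receiver that knows the channel. A diagonal argument in Proposition~\ref{P2}(b) also gives $(m_H,m_X,R)\to(0,1-q^*,\sfC(\alpha))$ as $\beta_2\to\infty$ through regular points, for $\alpha$ a differentiability point of $\sfC$. So the case $R>0$ of Proposition~\ref{P1} occurs at finite $\beta_2$, for every noise level and every ADC resolution.

\section*{\sc V. Discussion}
Since $R$ and $\sfC(\alpha)$ are at most $\log|\cX|$, the threshold is never below the label length $\log_{|\cX|}K$ used in \cite{Xue21}. Noise, interference, quantization and residual channel error all enter through the single factor $(\log|\cX|)/R$.

Some restriction on the data distribution is necessary. With Gaussian data, $({\bf H},X)$ has the law of $({\bf H}_0U,U^\dagger X_0)$, where $({\bf H}_0,X_0)$ is a copy and $U$ is an independent Haar unitary matrix. Give $({\bf H}_0,X_0)$ to the receiver. Only the pilot outputs then inform it about $U$, and their entropy is $O(KT_1)$. The Haar concentration bound $\Ex e^{{\rm Re}\,\tr B^\dagger U}\le e^{C\|B\|_F^2/K}$ and the variational formula for relative entropy show that the posterior mean of $U$ has expected squared Frobenius norm $O(T_1)$. Hence $\mse_H\ge1-O(T_1/K)$, uniformly in $T_2$.

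In contrast, the fixed-point equations of \cite[Proposition 1]{Wen15} give $\mse_H\to0$ as $\beta_2\to\infty$ for every fixed $\beta_1>0$, because $\chi_t$, $q_H$ and $q_{X_2}$ there stay bounded away from zero. Those equations are therefore not valid for all data distributions, in agreement with \cite{Mai22}. This is why Section III defines the benchmark operationally. We do not decide whether they are exact for QAM at finite $\beta_2$.

\section*{\sc VI. Conclusion}
For the quantized Rayleigh uplink with square QAM data and random QAM pilots, Bayes-optimal JCD estimation passes from useless to its full small-overhead performance at $(\log K)/R$ pilots, whenever $R>0$. We proved this at regular points for proportional blocks, and with explicit constants for longer blocks. A closed form at finite $\beta_2$, designed pilots, and an efficient receiver attaining the threshold are not addressed here.

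\section*{\sc Appendix A: Preliminaries}
We write $B_k$ for the $k$th column of $B$, $B^{\circ d}$ for its entrywise power, $\|B\|$ for its operator norm, and $\langle B,B'\rangle={\rm Re}\,\tr B^\dagger B'$. The relation $B\approx B'$ means $\Ex\|B-B'\|_F^2=o(K)$. Constants $C$ do not depend on $K$.

A matrix is \emph{tame} if its norm is bounded in every $L^p$, $p<\infty$. It is \emph{flat} if, in addition, its largest entry tends to zero in every $L^p$. The matrix $G$ is flat, $\Ex e^{t\|G\|^2}=O(1)$ for fixed $t$, and $\|G\|\le C$ outside an exponentially unlikely event. By Jensen's inequality, conditional expectations of $G$ share these properties. A symbol matrix with $O(K)$ columns, divided by $\sqrt K$, is tame and satisfies the same norm bound. We absorb tame factors by H\"older's inequality without comment.

A \emph{source} is a vector of independent coordinates, each distributed as an entry of ${\bf H}$, a symbol, or a noise sample. A column is \emph{fresh} if its $(x,w)$ is independent of all variables introduced before it. An unspecified $(x,y)$ is always fresh. We use two standard facts.

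(C1) If a source $\omega$ has $n$ coordinates and $I(\omega;V)\le d$, one can generate from $(\omega,V)$ a copy $\omega^*$ of $\omega$ that is independent of $V$, such that $\Ex\|\omega-\omega^*\|^2$ is $O(d)$ on the Gaussian coordinates and $O(\sqrt{nd})$ on the others. This follows from the transportation inequalities of Talagrand and Marton \cite[Chapter 8]{BLM}, applied conditionally on $V$.

(C2) If two arrays of $n$ ADC inputs are at expected squared distance $\epsilon n$, their outputs differ in $O(\epsilon^{1/3}n)$ places on average. Indeed, a difference requires an input within $\epsilon^{1/3}$ of a threshold or a displacement above $\epsilon^{1/3}$. By Fano's inequality, two words over a fixed alphabet that differ in $\delta n$ places on average have conditional entropies $O(n\delta\log(e/\delta))$ given each other.

\begin{Lemma}\label{Lvalid}
Let $\cO$ and $U$ be functions of $\xi$. Let $\omega$ be a source with $n$ coordinates, independent of $\xi$, and let $z$ be a function of $(\xi,\omega)$ with $I(U;z|\cO)=o(n)$. Draw $U'$ from the law of $U$ given $(\cO,z)$, using independent randomness. Then $(\cO,U',z)$ has the law of $(\cO,U,z)$, and there is a copy $\omega^*$ of $\omega$, independent of $(\xi,U')$, with $\Ex\|\omega-\omega^*\|^2=o(n)$.
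\end{Lemma}
\begin{IEEEproof}
We have $I(\omega;\xi,U')=I(\omega;U'|\xi)\le I(\omega,\xi;U'|\cO)=I(z;U|\cO)$. Apply (C1).
\end{IEEEproof}

Let $\kappa=\Ex\mathsf X^4$. It is twice the fourth cumulant of ${\rm Re}\,\mathsf X$, which is a weighted sum of independent signs, so $\kappa<0$. As in independent component analysis \cite{Com94}, fourth moments will identify the users.

\begin{Lemma}\label{Lmom}
There are constants $c>0$ and $c'$ such that the following hold.
\begin{enumerate}
\item[(a)] Given $G$, each $b^\dagger y$ is centered and subgaussian with scale $C\|b\|(1+\|G\|^2)$.
\item[(b)] $\Ex[yx^\dagger|G]\approx cG$ and $\Ex[yy^\dagger|G]\approx c^2GG^\dagger+c'I$.
\item[(c)] If $B$ is a flat $N\times K$ matrix, possibly dependent on $G$, then
\[
\Ex\sum_l(B_l^\dagger y)^4=\kappa c^4\,\Ex\sum_{l,k}(B_l^\dagger G_k)^4+o(K),\qquad
\Ex[(B^\dagger y)^{\circ3}x^T|G,B]\approx\kappa c^3(B^\dagger G)^{\circ3}.
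\]
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $f(z)=\Ex_w\sfQ_c(z+w)$, a bounded function with bounded derivatives.

(a) Given $G$, the law of $y$ is invariant under multiplication by $\sfj=\sqrt{-1}$. So $y_n$ and $y_n^2$ are centered. Hoeffding's inequality handles $b^\dagger(y-f(Gx))$ given $x$. Changing $x_k$ changes $F(x)=b^\dagger f(Gx)$ by at most $C|\nabla_kF(x)|+C\sum_n|b_n||G_{nk}|^2$. The squares of these bounds sum to at most $C\|b\|^2(1+\|G\|^2)^2$, since $\|G\circ\bar G\|\le\|G\|^2$. Such a bound, valid at every $x$, is a subgaussian variance proxy \cite[Theorem 6.7]{BLM}. The same proof applies with $y_n^2$ in place of $y_n$.

(b) Given $x$, the entries of $z=Gx$ are independent $\CN(0,s)$, where $s=\|x\|^2/K$ lies in a compact subset of $(0,\infty)$. Expand $f(z_n)$ in complex Hermite polynomials, the one of type $(p,q)$ having leading term $z_n^p\bar z_n^q$. Since $f(\sfj z)=\sfj f(z)$, only $p-q\equiv1\pmod4$ occurs. The terms are thus $c(s)z_n$, the types $(2,1)$ and $(0,3)$, and terms of degree at least five. The function $c(s)$ is continuous, and $c=c(1)>0$ because the quantizer is monotone and nonconstant.

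Let $x'$ be an independent input and $\rho=x'^\dagger x/(\|x\|\|x'\|)$, so that $\Ex|\rho|^d=O(K^{-d/2})$. As functions of a row of $G$, components of different types at $x$ and $x'$ are orthogonal. Normalized components of the same type $(p,q)$ have covariance $\rho^p\bar\rho^q$. Consequently, in the conditional mean given $G$ of a product of outputs at distinct antennas, the part of total degree at least $d$ has mean square $O(K^{-d/2})$.

For $n\ne n'$, the degree-two part of $\Ex[y_n\bar y_{n'}|G]$ is $\Ex[c(s)^2|x_1|^2](GG^\dagger)_{nn'}$, and the rest has degree at least four. Expanding $\Ex_w|y_n|^2$ in the same way shows that the diagonal entries converge in $L^2$ to a constant. This proves the second relation. For the first, adjoin an independent row with index $0$ to $G$, expand $\Ex[y_n\bar z_0|G]$, and read off the coefficients of $\bar G_{0k}$.

(c) For four distinct antennas, labeled $1,\dots,4$, we claim
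\begin{equation}\label{four}
\Ex[y_1y_2y_3y_4|G]=\kappa_K\sum_k\prod_iG_{ik}+\kappa_K'\sum_i\prod_{j\ne i}(GG^\dagger)_{ji}+\cR_{1234},
\end{equation}
with $\kappa_K\to\kappa c^4$, $\kappa'_K=O(1)$ and $\Ex|\cR_{1234}|^2=O(K^{-4})$. We use the invariance of the input law and of $s$ under $x_k\mapsto\sfj x_k$, for each $k$ separately.
\begin{itemize}
\item The degree-four part is the first term of (\ref{four}), with $\kappa_K=\Ex[c(s)^4x_1^4]$.
\item A degree-six part with a factor of type $(2,1)$ has mean square $\Ex[\rho^5\bar\rho\,\psi(s,s')]$, with $\psi$ bounded. On expanding, only monomials with at most two distinct user indices survive. This gives $O(K^2K^{-6})$.
\item The degree-six part with type $(0,3)$ at antenna $1$ equals $\sum_{l_2,l_3,l_4}b_l\prod_{j=2}^4\bar G_{1l_j}G_{jl_j}$. The $b_l$ are bounded, and constant on triples of distinct indices. The summands are orthogonal with mean square $O(K^{-6})$, so using that constant for all triples costs $O(K^{-4})$.
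\end{itemize}
The remaining parts have degree at least eight, and (\ref{four}) follows. Replacing $y_4$ by $z_0$ gives
\begin{equation}\label{three}
\Ex[y_1y_2y_3x_k|G]=\tilde\kappa_K\prod_{i\le3}G_{ik}+\tilde\kappa'_K\sum_{i\le3}\bar G_{ik}\prod_{j\le3,\,j\ne i}(GG^\dagger)_{ji}+\cR_{123;k},
\end{equation}
with $\tilde\kappa_K\to\kappa c^3$, $\tilde\kappa'_K=O(1)$ and $\sum_k\Ex|\cR_{123;k}|^2=O(K^{-3})$. Both remainder tensors, restricted to distinct antennas, satisfy $\Ex\|\cR\|_F^2=O(1)$.

It remains to contract with $b=B_l$. For a vector $a$, let $e_d(a)$ be the sum of $a_{n_1}\cdots a_{n_d}$ over distinct indices, and put $t(a)=|\sum a_n|+\|a\|$. By Newton's identities, $e_d(a)-(\sum a_n)^d$ is a polynomial in the power sums, each monomial of which contains a power sum of order at least two. In particular it is at most $C\|a\|^2t(a)^{d-2}$ in modulus.

For $a_n=\bar b_ny_n$, the power sums of order at least two vanish in every $L^p$, by flatness and the proof of (a). So $(b^\dagger y)^d$ may be replaced by $e_d(a)$. For $d=3$, Bessel's inequality turns this $L^2$ error into a Frobenius error.

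For $a_n=\bar b_nG_{nk}$, we have $\|a\|\le\|b\|_\infty\|G\|$ and $\sum_kt(a)^2\le4\|b\|^2\|G\|^2$. The first terms of (\ref{four}) and (\ref{three}) therefore give the claimed main terms.

Let $J$ be the off-diagonal part of $GG^\dagger$ and $t_i=t((\bar b_nJ_{ni})_n)$, so that $\sum t_i^2\le4\|b\|^2\|J\|^2$. The second term of (\ref{four}) contributes at most $C\|b\|_\infty\sum t_i^3$. That of (\ref{three}) contributes a vector of norm at most $C\|G\|\|b\|_\infty(\sum t_i^4)^{1/2}$. Both vanish. Finally, the matrix with columns $B_l^{\otimes d}$ has norm at most $\|B\|^d$, so the remainders are negligible.
\end{IEEEproof}

\begin{Lemma}\label{Lone}
If $I(U;x,y|\cO)=o(K)$, then for $\Phi\in\{G,GG^\dagger\}$,
\[
\Ex\|\Ex[\Phi|\cO,U]\|_F^2\le\Ex\|\Ex[\Phi|\cO,x,y]\|_F^2+o(K).
\]
\end{Lemma}
\begin{IEEEproof}
Apply Lemma~\ref{Lvalid} with $z=(x,y)$. Let $B=\Ex[\Phi|\cO,U]$, and let $B'$ be the same function of $(\cO,U')$. For $\Phi=G$, (C2) gives
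\[
\Ex\,y^\dagger Bx=\Ex\,y^\dagger B'x=\Ex\,y^{*\dagger}B'x^*+o(K),
\]
where $(x^*,y^*)$ is the column generated by $\omega^*$. By Lemma~\ref{Lmom}(b), $\Ex\|B\|_F^2=\Ex\langle\Phi,B\rangle=\Ex\langle\Phi,B'\rangle+o(K)$. For $\Phi=GG^\dagger$, the statistic $y^\dagger By$ gives the same identity, because $\Ex\tr B=\Ex\tr B'$. Now $\Ex\langle\Phi,B'\rangle=\Ex\langle\Ex[\Phi|\cO,z],B\rangle$, and Cauchy--Schwarz concludes.
\end{IEEEproof}

\section*{\sc Appendix B: What the Payload Determines}
We compare the receiver with a better informed one. A \emph{reference} is an observation $\cF=(\cD_T,\theta)$, with $N/K$ tending to a positive limit, of one of two types. In type I, $T/K$ tends to a positive limit and $\theta$ consists of $M=o(K)$ pilots. In type II, $T/K\to\infty$ and $\theta=G$. Put
\begin{gather*}
A=\Ex[G|\cF],\qquad\Gamma=\Ex[GG^\dagger|\cF],\qquad\Sigma=\Gamma-AA^\dagger\succeq0,\qquad\gamma=\Ex\|A\|_F^2/K,\\
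h_0=\Ent(y|\cF),\qquad h_1=\Ent(y|x,\cF),\qquad r=(h_0-h_1)/K,\qquad\Delta=\lceil K^{0.95}\rceil .
\end{gather*}
We require two properties of a reference.
\begin{enumerate}
\item[(F1)] Appending up to $2\Delta$ pilots to $\cF$ changes $h_1$, $\Ex\|A\|_F^2$ and $\Ex\|\Gamma\|_F^2$ by $o(K)$.
\item[(F2)] $I(\theta;y|\cD_T)=o(K)$.
\end{enumerate}
The change in $h_1$ is the conditional mutual information between the appended pilots and $(x,y)$. So under (F1), $h_0$ also changes by $o(K)$.

In type II, (F1) is trivial. Since columns are i.i.d.\ given $G$, and by the Gaussian capacity bound,
\[
I(G;y|\cD_T)\le\frac{I(G;\cD_T)}{T}\le\frac{NK}{T}\log\Big(1+\frac{T}{K\sigma^2}\Big)=o(K).
\]

For any $T_0\sim bK$ and $M_0=o(K)$, there is a type I reference with $T_0\le T\le T_0+o(K)$ and $M\ge M_0$. To see this, put $M_1=M_0+\lceil K^{0.99}\rceil$. As $\Ent(\cP_{M_1})=O(KM_1)$, the chain rule gives a $T\in[T_0,T_0+\sqrt{KM_1}]$ with $I(\cP_{M_1};y|\cD_T)=O(\sqrt{KM_1})=o(K)$. The three quantities in (F1) are monotone in $M$ and of size $O(K)$. By the pigeonhole principle, (F1) holds for some $M\in[M_0,M_1]$.

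Fix a reference for the rest of Appendices B and C.

\begin{Lemma}\label{Lrob}
Suppose $I(U;G|\cF)=O(K^{1.9})$.
\begin{enumerate}
\item[(a)] For $L\le\Delta$ fresh pilots, $I(U;\cP_L|\cF)=o(LK)$.
\item[(b)] $\Ex[G|\cF,U]\approx A$ and $\Ex[GG^\dagger|\cF,U]\approx\Gamma$.
\item[(c)] If $B$ is a tame $N\times K$ function of $(\cF,U)$, then $\Ex\sum_k\max_l|B_l^\dagger(G_k-A_k)|=o(K)$. Hence $(B^\dagger G)^{\circ d}\approx(B^\dagger A)^{\circ d}$ for $d=2,3$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $\cF_i$ be $\cF$ with $i$ fresh pilots appended. Since $\sum_iI(U;x,y|\cF_i)\le I(U;G|\cF)$, some $i\in[\Delta,2\Delta)$ has $I(U;x,y|\cF_i)=o(K)$. For $j<\Delta$, (F1) gives $I(U;x,y|\cF_j)\le h_1-\Ent(y|x,\cF_i,U)=o(K)$. This proves (a). Lemma~\ref{Lone} with $\cO=\cF_i$, followed by (F1) and the orthogonality of conditional expectations, proves (b).

For (c), choose $\tilde B_k=\sfj^{t(k)}B_{l(k)}$ to maximize ${\rm Re}\,\tilde B_k^\dagger(G_k-A_k)$. The sum in (c) is at most $\sqrt2\langle\tilde B,G-A\rangle$. Adding these choices to $U$ costs at most $K\log(4K)$ nats, so (b) shows that the expectation is $o(K)$. The last claim follows because the columns of $B^\dagger G$ and $B^\dagger A$ have norms bounded in every $L^p$.
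\end{IEEEproof}

We shall twice use the following construction. Let $V$ be discrete with $\Ent(V)=O(K\log K)$. Apply (C1) to the source $\omega$ that generates $(G,\cF)$. This yields a copy $(G^*,\cF^*)$, independent of $V$, with
\begin{equation}\label{copy}
\Ex\|G-G^*\|_F^2=O(\Ent(V)/K),\qquad I(\cF^*;G|\cF)+I(\cF;G^*|\cF^*)=O(K^{1.9}).
\end{equation}
In type II, the two informations vanish. In type I, (C2) applies with $n=O(K^2)$ and $\epsilon=O(\sqrt{(\log K)/K})$, and bounds them by $\Ent(\cF^*|\cF)+\Ent(\cF|\cF^*)\le K^{11/6+o(1)}$.

\begin{Lemma}\label{Lrigid}
Draw $\theta'$ from the law of $\theta$ given $\cD_{T+1}$, and let $A',\Gamma',\Sigma'$ be computed from $(\cD_T,\theta')$. There is a matrix $\Pi=\Pi(A,A')$, a permutation matrix times a diagonal matrix of powers of $\sfj$, such that $A\approx A'\Pi$ and $\Sigma\approx\Sigma'$. Moreover,
\begin{equation}\label{orth}
\Ex\sum_k\Big(\big|\|A_k\|^2-\gamma\big|+\max_{l\ne k}|A_l^\dagger A_k|\Big)=o(K).
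\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $V$ list the signs of $\|A_k\|^2-\gamma$ and the maximizers $l(k)$ in (\ref{orth}). Take the copy (\ref{copy}) and put $A^*=\Ex[G^*|\cF^*]$. By Lemma~\ref{Lrob}(b),
\[
A\approx\Ex[G|\cF,\cF^*]\approx\Ex[G^*|\cF,\cF^*]\approx A^* .
\]
With the signs and indices frozen at $V$, replacing $A$ by $A^*$ changes the sum in (\ref{orth}) by at most $2\sqrt K\|A^\dagger A-A^{*\dagger}A^*\|_F$. Now $A^*$ is independent of $V$ and has exchangeable columns. So the signed diagonal terms have mean zero, and each selected off-diagonal entry has mean square $O(1/K)$. This proves (\ref{orth}).

By (F2), Lemma~\ref{Lvalid} applies with $\cO=\cD_T$, $U=\theta$, and $z=y$ the $(T+1)$th data output. Also $I(\theta';G|\cF)\le\Ent(y)=O(K)$. As in Lemma~\ref{Lone}, the statistic $y^\dagger\Gamma y$ gives $\Ex\|\Gamma\|_F^2=\Ex\langle GG^\dagger,\Gamma'\rangle+o(K)$. By Lemma~\ref{Lrob}(b), this equals $\Ex\langle\Gamma,\Gamma'\rangle+o(K)$. Hence $\Gamma\approx\Gamma'$.

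Next use the statistic $\sum_l(A_l'^\dagger y)^4$. Replacing $y$ by $y^*$ changes it by $o(K)$ in $L^1$. Indeed, $\Ex\|A'^\dagger(y-y^*)\|^2=o(K)$, and Lemma~\ref{Lmom}(a) bounds the sixth moments of both $A_l'^\dagger y^*$ and $A_l'^\dagger y$, the latter being distributed as $A_l^\dagger y$. Lemmas~\ref{Lmom}(c) and~\ref{Lrob}(c) and (\ref{orth}) now give, for $O=A'^\dagger A$,
\begin{equation}\label{quartic}
\Ex\sum_{l,k}O_{lk}^4=\Ex\sum_{l,k}(A_l^\dagger A_k)^4+o(K)=K\gamma^4+o(K).
\end{equation}

Passing to subsequences, assume that $\gamma$ converges. If its limit is zero, take $\Pi=I$. Otherwise, call a column of $A$ or $A'$ good if its summand in (\ref{orth}) is at most $\epsilon_K$, where $\epsilon_K\to0$ so slowly that $o(K)$ columns are bad on average. We may restrict to the event $\|O\|\le C$. For a small fixed $\eta$, each row and column of $O$ then has at most $C\eta^{-2}$ entries of modulus above $\eta$. Hence, for all but $o(K)$ indices $k$ on average, $A_k$ and all $A'_l$ with $|O_{lk}|>\eta$ are good.

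For these $k$, near-orthogonality gives $\sum_{l:|O_{lk}|>\eta}|O_{lk}|^2\le\gamma^2+o(1)$. With $\mu_k=\max_l({\rm Re}\,O_{lk}^4)_+/|O_{lk}|^2$ and $0/0=0$, it follows that
\[
\mu_k\le\gamma^2+o(1),\qquad{\rm Re}\sum_lO_{lk}^4\le\gamma^2\mu_k+C\eta^2+o(1).
\]
As $\eta$ is arbitrary, (\ref{quartic}) forces $\mu_k-\gamma^2\to0$ in probability for a uniformly chosen $k$. So all but $o(K)$ columns $A_k$ are good and within $o(1)$ of some $\sfj^tA'_l$. Two good columns cannot be matched to the same $l$. Completing the matching arbitrarily gives $A\approx A'\Pi$, and then $\Sigma\approx\Sigma'$.
\end{IEEEproof}

The next lemma shows that $A$ and $\Sigma$ determine the law of a new column to the accuracy we need. The device of bounding a Fisher information through a Hermite expansion of a law-preserving move is due to Bonis \cite{Bon20}. We adapt it to keep the conditioning on the discrete input.

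\begin{Lemma}\label{Lgauss}
Let $I(U;G|\cF)=O(K)$. Let $\tilde A\approx A$ and $0\preceq\tilde\Sigma\approx\Sigma$ be functions of $\cF^+=(\cF,U)$, with $\Ex e^{t\|\tilde A\|^2}=O(1)$ for each fixed $t$. Then
\[
\Ex\,D\big(P_{Gx+w\,|\,x,\cF^+}\,\big\|\,\CN(\tilde Ax,\tilde\Sigma+\sigma^2I)\big)=o(K).
\]
\end{Lemma}
\begin{IEEEproof}
Identify ${\mathbb C}^N$ with ${\mathbb R}^{2N}$. A QAM symbol is a fixed linear combination of $2m$ independent signs. Hence $e=(G-\tilde A)x=\sum_{i\le2mK}b_ia_i$, where the $b_i$ are independent signs and each $a_i$ is a fixed multiple of a column of $G-\tilde A$. The matrix $S_G=\sum_ia_ia_i^T$ is the real covariance of $\CN(0,(G-\tilde A)(G-\tilde A)^\dagger)$. Let $S$ be that of $\CN(0,\tilde\Sigma)$.

Write $w=\tau\xi_0+\tau\xi$, with $\tau=\sigma/2$ and independent standard Gaussian vectors $\xi_0,\xi$. Put $v=e+w$ and $\Lambda=S+2\tau^2I$. Obtain $\tilde b$ by flipping each $b_i$ independently with probability $\delta<1/2$. Let $F(\tilde b,v)$ be the log-density of $v$ given $(\tilde b,\cF^+)$ relative to ${\cal N}(0,\Lambda)$. Then
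\begin{equation}\label{score}
\phi:=\nabla_vF=\Lambda^{-1}v-\hat w/(2\tau^2),\qquad\hat w=\Ex[w|\tilde b,v,\cF^+],\qquad\Ex\|\phi\|^2=O(K).
\end{equation}

Flipping $b_i$ preserves the joint law. It sends $(\tilde b,v)$ to $(\tilde b^i,v+d_i)$, where $\tilde b^i$ is $\tilde b$ with its $i$th sign reversed and $d_i=-2b_ia_i$. With Gibbs' inequality, $\Ex F(\tilde b^i,v+d_i)=\Ex F(\tilde b,v)\ge\Ex F(\tilde b^i,v)$. Therefore
\begin{align*}
0&\le\sum_i\int_0^1\Ex\langle d_i,\phi(\tilde b^i,v+sd_i)\rangle\,ds\\
&=\sum_i\int_0^1\Ex\Big[(1+\eta_i)\,e^{s\langle d_i,\xi\rangle/\tau-s^2\|d_i\|^2/(2\tau^2)}\langle d_i,\phi(\tilde b,v)\rangle\Big]ds .
\end{align*}
Here $1+\eta_i$ is the likelihood ratio for reversing the $i$th random flip, so $\Ex\eta_i=0$ and $\Ex\eta_i^2\le1/\delta$.

Let $\cG=(\cF^+,x,Gx+\tau\xi_0)$ and $T_{ij}=\Ex[d_i^{\otimes j}|\cG]$. The vector $\phi$ is a function of $\cG$, $\xi$ and the flips, and the last two are independent of $(G,\cG)$. Expanding the exponential in Hermite tensors ${\rm He}_j$ gives
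\[
0\le\Ex\langle\phi,\Xi\rangle,\qquad\Xi=\sum_{j\ge0}\frac1{(j+1)!\,\tau^j}\sum_i(1+\eta_i)\,T_{i,j+1}[{\rm He}_j(\xi)],
\]
where the brackets denote contraction of $j$ indices. The exponential moments justify the expansion. Put $\Xi_0=-2\Ex[e|\cG]+2S\xi/\tau$. By orthogonality,
\begin{equation}\label{remainder}
\Ex\|\Xi-\Xi_0\|^2\le\frac4{\tau^2}\Ex\|\Ex[S_G|\cG]-S\|_F^2+\sum_{j\ge2}\frac{\Ex\|\sum_iT_{i,j+1}\|_F^2}{j!\,\tau^{2j}}+\sum_{j\ge0}\frac{\sum_i\Ex\|T_{i,j+1}\|_F^2}{\delta\,j!\,\tau^{2j}} .
\end{equation}

The Gaussian capacity bound gives $I(\cG;G|\cF)=O(K)$. So the first term is $o(K)$, by Lemma~\ref{Lrob}(b). For the others, let $G'$ be a conditionally independent copy of $G$ given $\cG$, with corresponding vectors $d'_i$. Then $\Ex\langle T_{ij},T_{i'j}\rangle=\Ex\langle d_i,d'_{i'}\rangle^j$. By Lemma~\ref{Lrob}(c) and $\tilde A\approx A$,
\[
\mu=\frac1K\sum_k\max_l|(G'-\tilde A)_l^\dagger(G-\tilde A)_k|\longrightarrow0\quad\text{in }L^2 .
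\]
With $\ell=C(1+\|G-\tilde A\|+\|G'-\tilde A\|)^2$, we have $\sum_i|\langle d_i,d_i'\rangle|^j\le K\mu\ell^j$ for $j\ge1$, and $\sum_{i,i'}|\langle d_i,d'_{i'}\rangle|^j\le K\mu\ell^j$ for $j\ge3$. The two series in (\ref{remainder}) thus total at most $(2K/\delta)\Ex[\mu\ell e^{\ell/\tau^2}]=o(K)$.

Given $(\tilde b,v,\cF^+)$, the means of $e$ and $\xi$ are $v-\hat w$ and $\hat w/(2\tau)$. By (\ref{score}),
\[
\Ex\langle\phi,\Xi_0\rangle=\Ex\langle\phi,-2v+\Lambda\hat w/\tau^2\rangle=-2\Ex\langle\phi,\Lambda\phi\rangle .
\]
Hence $2\Ex\langle\phi,\Lambda\phi\rangle\le\Ex\langle\phi,\Xi-\Xi_0\rangle=o(K)$. The Gaussian logarithmic Sobolev inequality gives $\Ex F\le\frac12\Ex\langle\phi,\Lambda\phi\rangle=o(K)$. The divergence in the lemma equals $\Ex F+I(b;v|\tilde b,\cF^+)$, and the last term is $O(K\delta\log(1/\delta))$. Let $\delta\to0$.
\end{IEEEproof}

If $\gamma\to0$, we may take $\tilde A=0$ and $\tilde\Sigma=\Sigma$, and the lemma gives $r\to0$. Therefore
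\begin{equation}\label{gammapos}
\liminf r>0\quad\Longrightarrow\quad\liminf\gamma>0 .
\end{equation}

\section*{\sc Appendix C: The Threshold}
\begin{Lemma}\label{Lbelow}
Fix $\epsilon>0$. If $L=O(\log K)$ and $Lr\le(1-\epsilon)\log K$, then $\sfr(N,T,L)\to0$ and $\Ent(y|x,\cD_T,\cP_L)\ge h_0-o(K)$.
\end{Lemma}
\begin{IEEEproof}
Take $L$ fresh columns, with symbols $u$, noise $W$ and outputs $Y$. Take one more column $(x,y)$ and an independent uniform permutation $\pi$. Move row $k$ of $u$ and of $x$ to position $\pi(k)$, and call the results $P$ and $p$. Permuting the columns of $G$ accordingly shows that $(\cD_T,P,Y,p,y)$ is distributed as $T$ data outputs and $L+1$ pilots. Put $\cO=(\cF,P,Y)$. It suffices to prove
\begin{equation}\label{goal}
I(x;p|\cO)=o(K).
\end{equation}
Indeed, (F1) gives $I(y;p|x,\cO)=o(K)$ and $\Ent(y|\cO)\ge h_0-o(K)$. Then $I(y;p|\cO)=o(K)$, and both claims follow because $p$ is independent of $\cO$.

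\emph{Step 1: Much entropy remains.} Since $P$ is independent of $(\pi,\cF)$, (F1) gives $I(\pi;\cO)\le\Ent(Y|\cF)-\Ent(Y|u,\cF)\le LKr+o(LK)$. So $\Ent(\pi|\cO)\ge(\epsilon-o(1))K\log K$. For a deterministic set $b$ of users, let $\pi_b$ be the restriction of $\pi$ and $\psi(b)=\Ent(\pi_b,P,Y|\cF)$. By exchangeability, $\psi(b)$ depends only on $|b|$. Han's inequality yields
\begin{equation}\label{han}
\psi(b)\ge\Ent(P,Y|\cF)+(\epsilon-o(1))|b|\log K .
\end{equation}

\emph{Step 2: Few users are identified.} Put $\lambda_{kj}=\Pr(\pi(k)=j|\cO,x,p)$. For fixed $\eta>0$, let $B=\{k:\lambda_{k,\pi(k)}\ge\eta\}$. Relabeling the positions does not change $B$, so $B$ is a function of $(\cF,u,Y,x)$. Each $k\in B$ has at most $1/\eta$ candidate positions, and $\Ent(x,p)=O(K)$. Thus
\begin{equation}\label{few}
\Ent(\pi_B,P,Y|\cF,B)\le\Ent(P,Y|\cF)+O(K).
\end{equation}

To compare this with (\ref{han}), we make the system independent of $B$. First take the copy (\ref{copy}) with $V=B$. We have $I(u,W;\omega,\omega^*,B)=I(u,W;B|\omega)\le K\log2$. So (C1) gives a copy $(u^*,W^*)$, independent of $(\omega,\omega^*,B)$, at expected squared distance $O(K\sqrt L)$ from $(u,W)$. Define $P^*$ and $Y^*$ from $(G^*,u^*,W^*,\pi)$, noting that $\pi$ is independent of all these sources and of $B$. Write $G^*u^*-Gu=(G^*-G)u^*+G(u^*-u)$. By (C2), $\Ent(P^*,Y^*|P,Y)=O(KL^{5/6}\log(L+2))=o(K\log K)$. Hence
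\begin{align*}
\Ent(\pi_B,P,Y|\cF,B)&\ge\Ent(\pi_B,P^*,Y^*|\cF^*,\cF,B)-o(K\log K)\\
&\ge\Ex\psi(B)-I(\cF,B;u^*,Y^*|\cF^*)-o(K\log K).
\end{align*}
The information term is $o(LK)$, by (\ref{copy}) and Lemma~\ref{Lrob}(a) for the starred system. With (\ref{han}) and (\ref{few}), this gives $\Ex|B|=o(K)$. Since $\Ex\sum_{k,j}\lambda_{kj}^2=\Ex\sum_k\lambda_{k,\pi(k)}\le\eta K+\Ex|B|$ and $\eta$ is arbitrary,
\begin{equation}\label{diffuse}
\Ex\sum_{k,j}\lambda_{kj}^2=o(K).
\end{equation}

\emph{Step 3: Proof of (\ref{goal}).} Obtain $\tilde p$ by erasing each entry of $p$ independently with probability $\delta$. The $x_k$ are independent given $\cO$, so
\[
I(x;p|\cO)\le\delta K\log|\cX|+\sum_kI(x_k;\tilde p\,|\,x_{-k},\cO),
\]
where $x_{-k}$ is $x$ without its $k$th entry. If position $\pi(k)$ is erased as well, the $k$th information term becomes zero. Given $(\cO,x,p)$, the modified erasure pattern has density $\delta^{-1}\sum_j\lambda_{kj}1\{j\text{ erased}\}$ relative to the original one. Its chi-square divergence is at most $\delta^{-1}\sum_j\lambda_{kj}^2$. The conditional entropy of a variable in a fixed finite alphabet is uniformly continuous in the joint law, for total variation. So the sum over $k$ is $o(K)$, by (\ref{diffuse}). Let $\delta\to0$.
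\end{IEEEproof}

The other direction is an area argument, in the spirit of those used for all-or-nothing transitions in sparse regression \cite{Ree19}.

\begin{Lemma}\label{Labove}
Let $\liminf r>0$ and $L=\lceil(1+\epsilon)(\log K)/r\rceil$, with $\epsilon>0$ fixed. Then
\[
I(\theta;x,y|\cD_{T+1},\cP_L)=o(K),\qquad\sfr(N,T+1,L)\ge r-o(1),\qquad\hat G:=\Ex[G|\cD_{T+1},\cP_{L+1}]\approx A .
\]
\end{Lemma}
\begin{IEEEproof}
The sequence $\varphi(l)=\Ent(y|x,\cD_{T+1},\cP_l)$ is nonincreasing. Its sum over $l<L$ is the entropy of $L$ pilot outputs given their symbols and $\cD_{T+1}$. Conditioning also on the variable $\theta'$ of Lemma~\ref{Lrigid} leaves this entropy unchanged. Lemma~\ref{Lgauss} with $U=\theta'$, and data processing through the ADCs, give $\Ent(y|x,A'\Pi,\Sigma')\le h_1+o(K)$. As $\Ent(\Pi)\le K\log(4K)$,
\[
\sum_{l<L}\varphi(l)\le K\log K+Lh_1+o(K\log K).
\]
Let $L_0=\lfloor(1-\epsilon')(\log K)/r\rfloor$. Lemma~\ref{Lbelow} gives $\sum_{l<L_0}\varphi(l)\ge L_0h_0-o(K\log K)$, since the extra data output has entropy $O(K)$. Subtracting,
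\[
(L-L_0)(\varphi(L)-h_1)\le(\epsilon'+o(1))K\log K .
\]
Because $L-L_0\ge\epsilon(\log K)/r$ and $\epsilon'$ is arbitrary, $\varphi(L)\le h_1+o(K)$. With (F1), this proves the first two claims. Lemma~\ref{Lone} then gives $\Ex\|\hat G\|_F^2\ge\Ex\|A\|_F^2-o(K)$. Finally, $\hat G$ is a conditional expectation of $\Ex[G|\cF,\cD_{T+1},\cP_{L+1}]$, which is $\approx A$ by (F1). Orthogonality gives $\hat G\approx A$.
\end{IEEEproof}

Agreement of entropies to order $K$ does not by itself imply agreement of the data MSEs. The next lemma closes this gap with a small fraction of extra antennas and data columns.

\begin{Lemma}\label{Ldata}
In the setting of Lemma~\ref{Labove}, fix $\eta>0$ and let $(X,Y)$ be $n=\lceil\eta K\rceil$ further columns. Put $\cO=(\cD_{T+1},\cP_{L+1},Y)$. If $I(V;X|\cO)=o(K^2)$, then
\[
\mse_X(N+n,T+1+2n,L+1)\le\tfrac1{nK}\Ex\|X-\Ex[X|\cO,V]\|_F^2+o(1).
\]
\end{Lemma}
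\begin{IEEEproof}
Let $U$ have the same joint law with $(X,\cO)$ as $\Ex[X|\cO,V]/\sqrt K$, and be conditionally independent of everything else given $(X,\cO)$. It is tame. Introduce a fresh source $\omega$, consisting of $n$ more symbol columns $X^+$, the channels of $n$ more antennas, and the associated noise. Let $Y^+$ be the outputs of $X^+$ at the old antennas. Let $Z$ and $Z^+$ be the outputs of $X$ and $X^+$ at the new ones. With $z=(Y^+,Z,Z^+)$, we have $I(U;z|\cO)\le I(U;X|\cO)=o(K^2)$, so Lemma~\ref{Lvalid} applies. Define
\[
\Psi=(\hat G^\dagger Y^+)^{\circ3},\qquad J=(Z^+)^T\bar Z/K,\qquad F(U,z)={\rm Re}\,\tr(JU^T\Psi)/\sqrt K .
\]

By Lemma~\ref{Lmom}(a), the entries of $\Psi$ have bounded moments. Given the channel, $Z$ and $Z^+$ have independent centered subgaussian columns. A net argument shows that $Z/\sqrt K$ and $Z^+/\sqrt K$ are tame. Replacing $\omega$ by $\omega^*$ changes $o(K^2)$ outputs, by (C2). It follows that $J^*\approx J$ and $\Ex\|\Psi-\Psi^*\|_F^2=o(K^2)$. Therefore
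\begin{equation}\label{Fstat}
\Ex F(U,z)=\Ex F(U',z)=\Ex F(U',z^*)+o(K).
\end{equation}

We evaluate both ends. The Hermite expansion in Lemma~\ref{Lmom} shows that the mean of $J$ over the new antennas is $\approx\eta c^2(X^+)^T\bar X/K$. By Lemma~\ref{Lmom}(c), $\hat G\approx A$, Lemma~\ref{Lrob}(c) and (\ref{orth}),
\[
\Ex[\Psi_t(X_t^+)^T|G,\hat G]\approx\kappa c^3(A^\dagger A)^{\circ3}\approx\kappa c^3\gamma^3I .
\]
Hence $\Ex F(U,z)=\eta^2\kappa c^5\gamma^3\,\Ex\langle X/\sqrt K,U\rangle+o(K)$, and likewise for $(U',z^*)$. The constant is bounded away from zero, by (\ref{gammapos}). With $\hat X=\Ex[X|\cO,z]$, (\ref{Fstat}) becomes
\[
\Ex\|U\|_F^2=\Ex\langle X/\sqrt K,U'\rangle+o(K)=\Ex\langle\hat X/\sqrt K,U\rangle+o(K).
\]
Thus $\Ex\|\hat X\|_F^2\ge K\Ex\|U\|_F^2-o(K^2)$. The enlarged system observes $(\cO,z)$, and its data columns are exchangeable, so the lemma follows.
\end{IEEEproof}

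\section*{\sc Appendix D: Proof of Proposition \ref{P1}}
(a) If $R=0$, monotonicity gives $\sfr\to0$. Otherwise, choose a type I reference with $N$ antennas and $T_2\le T\le T_2+o(K)$. Regularity gives $\limsup r\le R$, and Lemma~\ref{Lbelow} with $L=T_1$ again gives $\sfr\to0$.

Now $\sfr\to0$ forces both MSEs to one. Let $\cO=(\cD_{T_2},\cP_{T_1})$ and $\hat x=\Ex[x|y,\cO]$. Independence of the symbols and Pinsker's inequality give $\Ex\|\hat x\|^2=o(K)$. So $\mse_X\ge\mse_X(N,T_2+1,T_1)\to1$. With $\bar G=\Ex[G|\cO]$, Lemma~\ref{Lmom}(b) gives
\begin{equation}\label{HX}
c\,\Ex\|\bar G\|_F^2+o(K)={\rm Re}\,\Ex\,y^\dagger\bar G\hat x\le C\sqrt{K\,\Ex\|\hat x\|^2}.
\end{equation}
Hence $\mse_H\to1$.

(b) Fix a small $\epsilon>0$. Choose rational $a<\alpha$ and $b<\beta_2$ such that the three values $f^0(a,b)$ are within $\epsilon$ of $m_H,m_X,R$. A diagonal argument gives $M_0=o(K)$ with $f(\lfloor aK\rfloor,\lfloor bK\rfloor,M_0)\to f^0(a,b)$. Choose a type I reference with $\lfloor aK\rfloor$ antennas, $\lfloor bK\rfloor\le T\le bK+o(K)$ and $M\ge M_0$. Its rate satisfies $r\ge R-\epsilon-o(1)$. For small $\epsilon$, the $L$ of Lemma~\ref{Labove} therefore satisfies $L+1\le T_1$ eventually.

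Apply Lemma~\ref{Labove}, and then Lemma~\ref{Ldata} with $V=\theta$, whose entropy is $o(K^2)$. Take $\eta$ so small that $a+\eta<\alpha$ and $b+2\eta<\beta_2$. By monotonicity,
\[
\limsup\mse_H\le m_H+\epsilon,\qquad\limsup\mse_X\le m_X+\epsilon,\qquad\liminf\sfr\ge R-\epsilon .
\]
Let $\epsilon\to0$. The reverse inequalities follow from $T_1=o(K)$, monotonicity and regularity. Finally, $m_H<1$ by (\ref{gammapos}) and $\hat G\approx A$. Then $m_X<1$ by (\ref{HX}), applied with $T_2-1$ data columns.

\section*{\sc Appendix E: Proof of Proposition \ref{P2}}
We first treat a known channel. In the \emph{real model}, $x$ is viewed in ${\mathbb R}^{2K}$, and each complex row of $G$ is replaced by two independent real rows with i.i.d.\ ${\cal N}(0,1/(2K))$ entries. This is a generalized linear model with a bounded i.i.d.\ prior and a finite-valued, almost everywhere continuous output function. For it, \cite[Theorems 1 and 2]{Bar19} state the following, in our normalization. First, $I(x;y|G)/K\to\sfC(\alpha)$. Second, when $q^*$ is unique, a posterior sample $x'$ satisfies $|\langle x,x'\rangle|/K\to q^*$ in probability.

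To transfer these facts, allow a side observation $x_s=\sqrt s\,x+\zeta$, with $\zeta\sim\CN(0,I)$ and fixed $s\ge0$. We claim that
\begin{equation}\label{swap}
I(x;y,x_s|G)\ \text{ is the same in the real and complex models, up to }o(K).
\end{equation}
Reveal $J$ randomly chosen symbols, with $J$ uniform on $\{0,\dots,\lfloor\sqrt K\rfloor\}$. This changes informations by $O(\sqrt K)$. By the pinning lemma \cite{Mon08}, the average conditional mutual information between two symbols then tends to zero, uniformly in the other observations. Let $\hat q$ be the squared norm of the posterior mean, divided by $K$. Distinct posterior samples therefore satisfy $x^{1\dagger}x^2/K-\hat q\to0$ in $L^2$.

For one more antenna, of either kind, the noiseless outputs of finitely many posterior samples are jointly Gaussian. Their covariance depends continuously on these overlaps. Approximating $-t\log t$ uniformly by polynomials shows that the conditional entropy of the new output is
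\begin{equation}\label{increment}
\Ex\cH(\hat q)+o(1)
\end{equation}
for both kinds. Exchanging the antennas one at a time proves (\ref{swap}), since $\Ent(y|x,G)=N\cH(1)+o(K)$ in both models. In particular, a type II reference with antenna ratio $a$ has $r\to\sfC(a)$.

Suppose that $\sfC$ is differentiable at $\alpha$. The conditional entropies in (\ref{increment}) decrease with the number of antennas. For $s=0$, the one following $N$ antennas is thus at least $\sfC'(\alpha)+\cH(1)-o(1)=\cH(q^*)-o(1)$. As $\cH$ is concave and strictly decreasing, $\limsup\Ex\hat q\le q^*$. Knowing the channel and extra symbols can only help, so for all $T_1$ and $T_2$,
\begin{equation}\label{lower}
\liminf\mse_X\ge1-q^* .
\end{equation}

For the converse, take $d$ posterior samples in the real model and reveal the signs of their inner products with $x$. Their signed average has per-user MSE at most $1-q^*+1/d+o(1)$. Hence $I(x;x_s|y,G)\le d\log2+sK(1-q^*+1/d+o(1))$, for every $d$. By (\ref{swap}), the same bound holds in the complex model. By the I-MMSE relation \cite{Guo05}, this information is at least $s\,\Ex\|x-\Ex[x|y,G,x_s]\|^2$. Consequently, for some $s=s_K\to0$,
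\begin{equation}\label{upper}
\limsup\tfrac1K\Ex\|x-\Ex[x|y,G,x_s]\|^2\le1-q^* .
\end{equation}

Part (a) now follows from Lemma~\ref{Lbelow} for the type II reference with $N$ antennas and $T=T_2$, and from the second paragraph of Appendix D.

For (b), choose a differentiability point $a<\alpha$ close to $\alpha$, and $\eta<\alpha-a$. Use the type II reference with $\lfloor aK\rfloor$ antennas and $T=\lfloor T_2/2\rfloor$. For small $\epsilon$, Lemma~\ref{Labove} applies with $L+1\le T_1$. It gives $\mse_H\to0$ and $\liminf\sfr\ge\sfC(a)$, while $\sfr\le I(x;y|G)/K\to\sfC(\alpha)$ in the full system. In Lemma~\ref{Ldata}, let $V$ consist of $G$ and the side observations of strength $s_K$ of the $n$ columns. Columns are i.i.d.\ given $G$, so
\[
I(V;X|\cO)\le n\,I(G;x,y|\cD_{T+1},\cP_L)+nKs_K=o(K^2).
\]
By (\ref{upper}) at the ratio $a$, $\limsup\mse_X\le1-q^*(a)$. Let $a\uparrow\alpha$. Then $\sfC(a)\to\sfC(\alpha)$. If $\sfC$ is differentiable at $\alpha$, also $\sfC'(a)\to\sfC'(\alpha)$, so $q^*(a)\to q^*(\alpha)$. Together with (\ref{lower}), this completes the proof.

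\end{document}
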